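\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{conclusion}[theorem]{Conclusion}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\qu}{\mathrm{q}}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}

\title{Optimal chain rules and error correction determine the growth of
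Fisher information in sequential quantum channel estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Katariya and Wilde proved a chain rule for the right logarithmic derivative
(RLD) Fisher information and used it to limit sequential channel estimation.
We prove a chain rule with the best possible constant for every monotone
quantum Fisher information, for finite-dimensional channels that depend
differentiably on any number of parameters. The constant has a single-letter
formula, and it equals both the amortized and the regularized Fisher
information of the channel. We then treat Heisenberg scaling, where this
constant is infinite. For real weight matrices, we find the exact coefficient
of $n^2$ in the largest Fisher information that a sequential strategy can
collect from $n$ channel uses. We do so for measurement outcomes and for every
monotone Fisher information that is finite on pure states. The coefficient is
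a maximum over error-correcting codes for one channel use. It follows that,
when all parameters admit Heisenberg scaling, choosing a code at random and
correcting errors after each use is asymptotically optimal among all
sequential strategies with locally unbiased estimators. Optimality of error
correction was known for one parameter. With several parameters, the earlier
single-letter bounds can miss the coefficient by an arbitrarily large factor.
\end{abstract}

\tableofcontents

\section{Introduction}

Estimating the parameters of a quantum channel is the basic model of quantum
metrology and of device calibration. An experimenter calls the channel $n$
times, processes the outputs in a quantum memory between the calls, and
measures at the end. The covariance of a locally unbiased estimator
$\hat\theta$ then obeys the Cram\'er--Rao bound
\begin{equation}
\operatorname{Cov}(\hat\theta)\geq F^{-1},
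\end{equation}
where $F$ is the Fisher information matrix of the outcome. One therefore wants
to know how fast Fisher information can grow with $n$.

A family of quantum states has many Fisher informations. Each $s\in[0,1]$
defines a logarithmic derivative $L$ through
$\partial\rho=sL\rho+(1-s)\rho L$. The choice $s=0$ gives the right
logarithmic derivative (RLD), and $s=1/2$ gives the symmetric one (SLD). By
Petz's classification \cite{Petz96}, the Fisher informations that obey data
processing, called monotone, are the averages over $s$ of the resulting
quantities. They include the Kubo--Mori and Wigner--Yanase informations, which
are the local forms of the relative entropy and of the Chernoff divergence.

Katariya and Wilde \cite{KW21} introduced the amortized Fisher information of
a channel, which is the largest increase in Fisher information that one call
can produce. They showed that it bounds the information per call of every
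sequential strategy. Their central result on estimation is the RLD chain rule
\begin{equation}
\widehat I_F(\cN^\theta(\rho^\theta_{RA}))\leq \widehat I_F(\rho^\theta_{RA})
+\bigl\Vert \Tr_B[(\partial\Gamma)\Gamma^{-1}(\partial\Gamma)]\bigr\Vert_\infty ,
\label{eq:KW}
\end{equation}
where $\Gamma$ is the Choi operator of the channel. The last term is the RLD
Fisher information of one channel use \cite{Hay11}. It is read as $+\infty$
unless the support of $\Gamma$ contains that of $\partial\Gamma$. When it is
finite, Heisenberg scaling, that is, growth of order $n^2$, is impossible.

For the SLD Fisher information of one parameter, the asymptotic theory is now
complete. A linear upper bound holds when the generator of the family lies in
the Kraus span of the channel \cite{FI08,DKG12,DM14}. Zhou and Jiang
\cite{ZJ21} showed that this bound is attained. They also found the
coefficient of $n^2$ for parallel strategies in the remaining case.
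Kurdzia{\l}ek \textit{et al.}\ \cite{KGAD23} proved that sequential strategies
have the same coefficient, and Wei, Li, and Pang \cite{WLP26} extended this to
indefinite causal order. We know of no such formula for general channels and
the other monotone Fisher informations.

Less is known for several parameters. The chain rule \eqref{eq:KW} extends to
this case \cite{KW21b}, and the attainability of the RLD bound is studied in
\cite{Hay26}. Albarelli and Demkowicz-Dobrza\'nski \cite{AD22} gave
single-letter upper bounds on the weighted SLD information. For Markovian
noise, G\'orecki \textit{et al.}\ \cite{GZJD20} characterized when Heisenberg
scaling is possible, and they optimized its coefficient within a class of
error-correction protocols. Recent conic programs \cite{HO26,LHCYY26,TCGB26}
treat general strategies for a fixed $n$, at a cost that grows with $n$. The
one-parameter answer does not carry over directly, because sequential
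strategies can outperform parallel ones even without noise \cite{Yuan16}.

Our first result extends \eqref{eq:KW} to every monotone Fisher information
and any number of parameters, with the optimal constant. Our second result
gives the exact coefficient of $n^2$ for sequential strategies. Its main
ingredient is a converse showing that every sequential strategy, conditioned
on a suitable record of the environment, is close to an error-correcting code
at most times. We do not treat the discrimination results of \cite{KW21}.

Several of our tools come from earlier work. Minimizing over derivatives of a
purification is the method of \cite{FI08,EFD11,DKG12,DM14}. Integral
representations of monotone metrics appear in \cite{Petz96,LR99}. Our input
states use a group-valued reference frame of the kind reviewed in
\cite{BRS07}. The error-correction protocol is adapted from
\cite{ZZPJ18,GZJD20,ZJ21}, and our treatment of incompatible observables
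follows Holevo \cite{Hol11} and Matsumoto \cite{Mat02}. The potential function
in the converse was suggested by the theorem of Maassen and K\"ummerer
\cite{MK06} that quantum trajectories either purify or approach ``dark''
subspaces.

Section~\ref{sec:summary} lists the results. Sections~\ref{sec:prelim} and
\ref{sec:setting} fix the notation and the setting. Section~\ref{sec:chain}
proves the optimal chain rule, and Section~\ref{sec:HL} treats Heisenberg
scaling. Two technical lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Summary of Results}\label{sec:summary}

All results concern finite-dimensional channels at a fixed interior point of
the parameter set. Only first-order differentiability at that point is
assumed.

\begin{enumerate}
\item In Section~\ref{sec:rule}, we prove a chain rule for every monotone
Fisher information and every positive semi-definite weight matrix
(Theorem~\ref{thm:chain}).

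\item In Section~\ref{sec:optimal}, we show that its constant equals the
amortized Fisher information, as well as the asymptotic information per call
of both parallel and sequential strategies (Theorem~\ref{thm:optimal}). The
RLD chain rules of \cite{KW21,KW21b} are special cases.

\item In Section~\ref{sec:pauli}, we evaluate the constant for phase
estimation under Pauli noise. The example shows that, for one parameter, the
RLD information is the only monotone Fisher information whose amortized and
single-use values always agree.

\item In Sections~\ref{sec:codes} and \ref{sec:converse}, we determine the
coefficient of $n^2$ for sequential strategies and real weights
(Theorem~\ref{thm:HL}). This covers measurement outcomes and all monotone
Fisher informations that are finite on pure states.

\item In Section~\ref{sec:consequences}, we deduce the exact asymptotic
mean-squared error of locally unbiased estimation when all parameters admit
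Heisenberg scaling. We also classify the possible growth laws for real
weights.

\item In Section~\ref{sec:examples}, we show that the earlier single-letter
upper bounds, and also the use of one fixed code, can each be off by an
unbounded factor.
\end{enumerate}

\section{Quantum information preliminaries}\label{sec:prelim}

All systems are finite dimensional, and identity maps on other systems are
left implicit. We write $\Vert\cdot\Vert_2$ for the Hilbert--Schmidt norm and
$\Vert\cdot\Vert_\infty$ for the operator norm. Inner products are linear in
the second argument. Real and imaginary parts of matrices are taken entrywise.

Fix a point $\theta$ of an open set in $\mathbb R^p$. Every family of states
or channels below is assumed to be differentiable at $\theta$, and we omit the
superscript for its value there. The partial derivatives at $\theta$ are
$\partial_1,\dots,\partial_p$, and $\partial_w:=\sum_kw_k\partial_k$ for
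$w\in\mathbb C^p$.

Let $\{\cN^\theta_{A\to B}\}_\theta$ be a family of channels. Let $\Gamma$ be
the Choi operator of $\cN$, let $\Pi$ project onto its support, and let
$V:A\to BE$ be a minimal isometric extension of $\cN$. For $L:A\to BE$, let
$\widetilde L$ be the matrix whose column with index $e$ is
$\sum_i|i\rangle\otimes\langle e|_EL|i\rangle$. The map
$\Tr_E[L(\cdot)L'^\dag]$ then has Choi operator
$\widetilde L\widetilde L'^\dag$. In particular,
$\Gamma=\widetilde V\widetilde V^\dag$, and $\widetilde V$ is injective.

A nonnegative function that vanishes at an interior point has zero derivative
there. Hence $(I-\Pi)(\partial_k\Gamma)(I-\Pi)=0$. It follows that there are
operators $V_k:A\to BE$ with
\begin{equation}
\partial_k\cN=\Tr_E[V_k(\cdot)V^\dag+V(\cdot)V_k^\dag].
\label{eq:Vk}
\end{equation}
For example, one can take
$\widetilde V_k=(I-\Pi/2)(\partial_k\Gamma)\Gamma^{-1}\widetilde V$, with the
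inverse taken on the support. We fix any solution of \eqref{eq:Vk} and define
the generators and the Kraus span by
\begin{equation}
H_k:=iV^\dag V_k,\qquad
\cK:=\{V^\dag(I_B\otimes G)V: G\text{ an operator on }E\}.
\end{equation}
Each $H_k$ is Hermitian, by trace preservation. The space $\cK$ contains $I$
and is closed under adjoints. We write $H_w:=\sum_kw_kH_k$ and
$V_w:=\sum_kw_kV_k$.

A subspace of $R\otimes A$ with projection $P$ is \emph{correctable} if
$PSP\in\mathbb CP$ for all $S\in\cK$. The Knill--Laflamme theorem \cite{KL97}
states that there is then a channel $\mathcal R$ from $RB$ to this subspace
such that $\mathcal R(\cN(\rho))=\rho$ whenever $\rho=P\rho P$.

\section{Setting of quantum channel parameter estimation}\label{sec:setting}

\subsection{Strategies and mean-squared error}

A sequential strategy with $n$ calls prepares a state of $R_1A$. It then
alternates calls to $\cN^\theta$ with channels $R_tB\to R_{t+1}A$, where the
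memories $R_t$ have arbitrary finite dimension. Its output is a family
$\omega^\theta$ on $R_nB$. A parallel strategy is the special case
$\omega^\theta=(\cN^\theta)^{\otimes n}(\rho_{RA^n})$. As usual in local
estimation, a strategy may be designed for the chosen point, but it is held
fixed when derivatives are taken.

A final measurement $\{\Lambda_z\}_z$ with finitely many outcomes gives
probabilities $\pi(z)=\Tr[\Lambda_z\omega]$. The scores and the Fisher
information matrix are
\begin{equation}
\ell_k(z):=\frac{\partial_k\pi(z)}{\pi(z)},\qquad
F_{jk}:=\sum_z\pi(z)\ell_j(z)\ell_k(z).
\end{equation}
If $\pi(z)=0$, then $\partial_k\pi(z)=0$, and we set $\ell_k(z)=0$. For a real
matrix $W\geq0$, let $I^{\cl}_W(n)$ be the supremum of $\Tr[WF]$ over all
sequential strategies with $n$ calls and all final measurements.

An estimator is locally unbiased if its mean agrees with the parameter to
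first order at $\theta$. Such an estimator exists exactly when $F$ is
invertible, and $\theta+F^{-1}\ell(z)$ then attains the Cram\'er--Rao bound.
For real $W>0$, the least weighted mean-squared error is therefore
\begin{equation}
\mathrm{MSE}_W(n):=\inf\Tr[WF^{-1}],
\end{equation}
where the infimum is over the same strategies and measurements, and
$\Tr[WF^{-1}]:=+\infty$ for singular $F$.

\subsection{Monotone Fisher information of quantum states and channels}

For a state $\rho=\sum_a\lambda_a|a\rangle\!\langle a|$, an operator $\delta$,
and $s\in[0,1]$, set
\begin{align}
j_s(\rho,\delta)&:=\sup_X\left\{2\re\Tr[X^\dag\delta]-s\Tr[\rho X^\dag X]
-(1-s)\Tr[\rho XX^\dag]\right\}\label{eq:var}\\
&\phantom{:}=\sum_{a,b}\frac{|\langle a|\delta|b\rangle|^2}{(1-s)\lambda_a+s\lambda_b}.
\label{eq:spec}
\end{align}
The second line follows by maximizing over each entry of $X$. We use the
conventions $0/0=0$ and $c/0=+\infty$ for $c>0$.

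\begin{definition}[Monotone Fisher information]
Let $\mu$ be a Borel probability measure on $[0,1]$. Let $W\geq0$ be a complex
$p\times p$ matrix, and let $w^1,\dots,w^p$ be the columns of $\sqrt W$. Define
\begin{equation}
I_{\mu,W}(\rho^\theta):=\sum_{k=1}^p\int j_s(\rho,\partial_{w^k}\rho)\,d\mu(s).
\end{equation}
\end{definition}

Petz \cite{Petz96} showed that the normalized monotone metrics on faithful
states have the form \eqref{eq:spec} with denominator
$\lambda_bf(\lambda_a/\lambda_b)$, where $f>0$ is operator monotone and
$f(1)=1$. Every such $f$ satisfies $1/f(x)=\int((1-s)x+s)^{-1}d\mu(s)$ for
some $\mu$ \cite{KA80}. The definition thus covers all of these metrics. The
RLD and SLD informations correspond to point masses at $0$ and $1/2$. The
Kubo--Mori information corresponds to the uniform measure, and the
Wigner--Yanase information to the density $\frac8\pi\sqrt{s(1-s)}$.

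For Hermitian $\delta$, we can average the terms $(a,b)$ and $(b,a)$ in
\eqref{eq:spec}. If $\lambda_a+\lambda_b>0$, the coefficient of
$|\langle a|\delta|b\rangle|^2$ becomes
\begin{equation}
\frac{(\lambda_a+\lambda_b)/2}{\lambda_a\lambda_b+s(1-s)(\lambda_a-\lambda_b)^2}.
\end{equation}
Consequently, for Hermitian $\delta$ and $0<s<1$,
\begin{equation}
j_{1/2}\leq j_s\leq j_0=j_1,\qquad j_s\leq\frac{j_{1/2}}{4s(1-s)}.
\label{eq:order}
\end{equation}
The last inequality is an equality for families of pure states. So the Fisher
information is finite on all such families exactly when
\begin{equation}
\kappa_\mu:=\int\frac{d\mu(s)}{4s(1-s)}
\end{equation}
is finite. This constant is $1$ for SLD, $2$ for Wigner--Yanase, and $+\infty$
for Kubo--Mori and RLD.

Let $I^{\mathrm{par}}_{\mu,W}(n)$ and $I^{\mathrm{seq}}_{\mu,W}(n)$ be the
suprema of $I_{\mu,W}(\omega^\theta)$ over parallel and sequential strategies
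with $n$ calls. Following \cite{KW21}, the amortized Fisher information is
\begin{equation}
I^{\mathcal A}_{\mu,W}:=\sup_{\rho^\theta_{RA}}
\left[I_{\mu,W}(\cN^\theta(\rho^\theta_{RA}))-I_{\mu,W}(\rho^\theta_{RA})\right],
\end{equation}
where $R$ is arbitrary and the input family has finite Fisher information.

\section{Optimal chain rules for quantum channel estimation}\label{sec:chain}

\subsection{Chain rule for monotone Fisher information}\label{sec:rule}

\begin{definition}[Information gain]\label{def:gain}
A pair of operators $a,b:A\to BE$ is \emph{feasible} for $w\in\mathbb C^p$ if
\begin{equation}
\partial_w\cN=\Tr_E[a(\cdot)V^\dag+V(\cdot)b^\dag],\qquad V^\dag a=V^\dag b=0.
\label{eq:feasible}
\end{equation}
For a state $\tau$ of $A$, let
\begin{equation}
g_s(w,\tau):=\inf_{(a,b)\ \mathrm{feasible}}
\Tr\left[\tau\left(\frac{a^\dag a}{s}+\frac{b^\dag b}{1-s}\right)\right].
\label{eq:gain}
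\end{equation}
At $s=0$ we require $a=0$ and omit its term, and at $s=1$ we do the same for
$b$. An empty infimum is $+\infty$. Finally, let
\begin{equation}
g_{\mu,W}(\tau):=\sum_{k=1}^p\int g_s(w^k,\tau)\,d\mu(s),\qquad
J_{\mu,W}:=\sup_\tau g_{\mu,W}(\tau).
\end{equation}
\end{definition}

The infimum in \eqref{eq:gain} is a least-squares problem, and $g_{\mu,W}$ is
concave. Both involve only one copy of the channel.

We also need a dual description. For an operator $X$ on $RB$, set
\begin{align}
\mathcal E(X)&:=\cN^\dag(X^\dag X)-\cN^\dag(X)^\dag\cN^\dag(X)
=V^\dag X^\dag(I-VV^\dag)XV,\\
\Omega_{s,w}(\rho,X)&:=2\re\Tr[X^\dag(\partial_w\cN)(\rho)]
-s\Tr[\rho\,\mathcal E(X)]-(1-s)\Tr[\rho\,\mathcal E(X^\dag)].
\end{align}

\begin{lemma}\label{lem:dual}
For all $s\in[0,1]$, $w\in\mathbb C^p$, and states $\rho_{RA}$,
\begin{equation}
\sup_X\Omega_{s,w}(\rho,X)\leq g_s(w,\rho_A).
\end{equation}
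Equality holds if $\rho$ is pure, $R\cong A$, and $\rho_A>0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\begin{theorem}[Chain rule]\label{thm:chain}
For every $\mu$, every $W\geq0$, and all differentiable families
$\cN^\theta_{A\to B}$ and $\rho^\theta_{RA}$,
\begin{equation}
I_{\mu,W}(\cN^\theta(\rho^\theta_{RA}))
\leq I_{\mu,W}(\rho^\theta_{RA})+g_{\mu,W}(\rho_A)
\leq I_{\mu,W}(\rho^\theta_{RA})+J_{\mu,W}.
\end{equation}
\end{theorem}

\begin{proof}
The derivative of the output in the direction $w$ is
$\delta=\cN(\partial_w\rho)+(\partial_w\cN)(\rho)$. Let $X$ act on $RB$, and
put $Y:=\cN^\dag(X)$. By the definition of $\mathcal E$,
\begin{multline}
2\re\Tr[X^\dag\delta]-s\Tr[\cN(\rho)X^\dag X]-(1-s)\Tr[\cN(\rho)XX^\dag]\\
=2\re\Tr[Y^\dag\partial_w\rho]-s\Tr[\rho Y^\dag Y]-(1-s)\Tr[\rho YY^\dag]
+\Omega_{s,w}(\rho,X).
\end{multline}
By \eqref{eq:var} and Lemma~\ref{lem:dual}, the right-hand side is at most
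$j_s(\rho,\partial_w\rho)+g_s(w,\rho_A)$. Take the supremum over $X$,
integrate over $s$, and sum over $w=w^1,\dots,w^p$.
\end{proof}

For a parameter-independent channel, $a=b=0$ is feasible. The theorem
therefore contains the data-processing inequality, also for singular states.

\subsection{Optimality of the chain rule}\label{sec:optimal}

\begin{theorem}[Amortization equals regularization]\label{thm:optimal}
For every $\mu$, every $W\geq0$, and every differentiable family of channels,
the following equalities hold in $[0,+\infty]$:
\begin{equation}
I^{\mathcal A}_{\mu,W}
=\lim_{n\to\infty}\frac{I^{\mathrm{seq}}_{\mu,W}(n)}{n}
=\lim_{n\to\infty}\frac{I^{\mathrm{par}}_{\mu,W}(n)}{n}
=J_{\mu,W}.
\end{equation}
\end{theorem}

\begin{proof}
The initial state of a strategy has zero Fisher information. The intermediate
channels cannot increase it, and each call adds at most
$I^{\mathcal A}_{\mu,W}$. This is the meta-converse of \cite{KW21}. Together
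with Theorem~\ref{thm:chain}, it gives
\begin{equation}
I^{\mathrm{par}}_{\mu,W}(n)\leq I^{\mathrm{seq}}_{\mu,W}(n)
\leq nI^{\mathcal A}_{\mu,W}\leq nJ_{\mu,W}.
\label{eq:meta}
\end{equation}
It remains to prove that
$\liminf_nI^{\mathrm{par}}_{\mu,W}(n)/n\geq g_{\mu,W}(\tau)$ for each $\tau$.
We may assume $\tau>0$, because
$g_{\mu,W}((1-\varepsilon)\tau+\varepsilon\tau')\geq(1-\varepsilon)g_{\mu,W}(\tau)$
for every state $\tau'$. Let $|\psi\rangle_{RA}$ purify $\tau$, with
$R\cong A$.

We construct an input for which the reference can reproduce every sum of
single-site operators up to an error that is independent of $n$. Let $\mathsf U$
be the unitary group of $RA$, with its Haar measure. Let $\phi$ be a smooth
unit vector in $L^2(\mathsf U)$, and define
\begin{equation}
\Psi_n(U):=\phi(U)\,(U|\psi\rangle)^{\otimes n}.
\end{equation}
The components of $\Psi_n$ span a finite-dimensional space $M_n$ of smooth
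functions. Thus $\Psi_n$ is a unit vector in $M_n\otimes(RA)^{\otimes n}$, and
it is a valid input for a parallel strategy. Its marginal on each copy of $RA$
is
\begin{equation}
\bar\psi:=\int|\phi(U)|^2\,U|\psi\rangle\!\langle\psi|U^\dag\,dU.
\end{equation}

For Hermitian $Y$ on $RA$, let
$(D_Yf)(U):=i\frac{d}{du}f(e^{-iuY}U)|_{u=0}$. This operator is symmetric on
smooth functions, by invariance of the Haar measure. Extend $Y\mapsto D_Y$
complex linearly to all operators. Let $\hat D_Y$ be the compression of $D_Y$
to $M_n$, so that $\hat D_Y^\dag=\hat D_{Y^\dag}$. Write $Y_t$ for $Y$ acting
on the $t$th copy. The product rule gives
\begin{equation}
\Bigl(\Bigl(D_Y-\sum_{t=1}^nY_t\Bigr)\Psi_n\Bigr)(U)
=(D_Y\phi)(U)\,(U|\psi\rangle)^{\otimes n}.
\end{equation}
Projecting onto $M_n$, we obtain for every $Y$ that
\begin{equation}
\Bigl\Vert\Bigl(\sum_tY_t-\hat D_Y\Bigr)\Psi_n\Bigr\Vert\leq\Vert D_Y\phi\Vert.
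\label{eq:cancel}
\end{equation}

Now fix $X$ on $RB$, put $Y:=\cN^\dag(X)$, and define
\begin{equation}
\hat X:=\sum_tX_t-\hat D_Y,\qquad
\hat Y:=(\cN^{\otimes n})^\dag(\hat X)=\sum_tY_t-\hat D_Y.
\end{equation}
The map $(\cN^{\otimes n})^\dag$ is multiplicative on products of operators
that act on different tensor factors. Hence
\begin{equation}
(\cN^{\otimes n})^\dag(\hat X^\dag\hat X)
=\hat Y^\dag\hat Y+\sum_t\mathcal E(X)_t,
\end{equation}
and the same identity holds with $X^\dag$ in place of $X$. Let
$\omega_n^\theta$ be the output for the input $\Psi_n$. Its marginal on $M_n$
does not depend on the parameter, so
\begin{equation}
\Tr[\hat X^\dag\partial_w\omega_n]=n\Tr[X^\dag(\partial_w\cN)(\bar\psi)].
\end{equation}
Substituting $\hat X$ into \eqref{eq:var} and using \eqref{eq:cancel}, we find
that
\begin{equation}
j_s(\omega_n,\partial_w\omega_n)\geq n\,\Omega_{s,w}(\bar\psi,X)
-s\Vert D_Y\phi\Vert^2-(1-s)\Vert D_{Y^\dag}\phi\Vert^2.
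\end{equation}
The last two terms are independent of $n$, and the input is independent of
$X$, $s$, and $w$. Fatou's lemma therefore gives
\begin{equation}
\liminf_{n\to\infty}\frac{I^{\mathrm{par}}_{\mu,W}(n)}{n}
\geq\sum_k\int\sup_X\Omega_{s,w^k}(\bar\psi,X)\,d\mu(s).
\end{equation}
Finally, let the support of $\phi$ shrink to the identity, so that
$\bar\psi\to|\psi\rangle\!\langle\psi|$. The integrand is nonnegative and
lower semicontinuous in $\bar\psi$. A second use of Fatou's lemma, followed by
the equality case of Lemma~\ref{lem:dual}, gives the lower bound
$g_{\mu,W}(\tau)$.
\end{proof}

\begin{remark}[Semi-definite program and known cases]\label{rem:known}
If $\mu$ has finitely many atoms $s_i$, with masses $\mu_i$, then the minimax
theorem gives
\begin{equation}
J_{\mu,W}=\inf\Bigl\Vert\sum_{k,i}\mu_i\Bigl(
\frac{a_{ki}^\dag a_{ki}}{s_i}+\frac{b_{ki}^\dag b_{ki}}{1-s_i}\Bigr)\Bigr\Vert_\infty,
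\label{eq:sdp}
\end{equation}
where each $(a_{ki},b_{ki})$ is feasible for $w^k$. By the Schur complement
lemma, this is a semi-definite program.

For $s=0$, feasibility means
$\partial_w\Gamma=\widetilde V\widetilde b^\dag$, since $V^\dag b=0$ then
follows from trace preservation. A solution exists exactly when
$(I-\Pi)\partial_w\Gamma=0$. It satisfies
$(b^\dag b)^T=\Tr_B[(\partial_w\Gamma)^\dag\Gamma^{-1}\partial_w\Gamma]$. We
thus recover \eqref{eq:KW} and its multiparameter form \cite{KW21b}.

For $s=1/2$ and real $w$, the pair $(b,a)$ is feasible whenever $(a,b)$ is, so
averaging allows us to take $a=b$. Such operators have the form $V_w+iGV$ with
$G$ Hermitian on $E$. Then \eqref{eq:sdp} is the linear SLD bound of
\cite{DM14} and \cite[Eq.~(20)]{AD22}. Its attainability for $p=1$ is due to
\cite{ZJ21}.
\end{remark}

\begin{conclusion}
By data processing and \eqref{eq:meta}, the outcome of every sequential
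strategy with $n$ calls satisfies $\Tr[WF]\leq nJ_{\mu,W}$ for all $\mu$ and
all $W\geq0$. No chain rule for $I_{\mu,W}$ holds with a constant smaller than
$J_{\mu,W}$.
\end{conclusion}

\subsection{Example: Estimating a phase under Pauli noise}\label{sec:pauli}

Take $p=1$ and $W=1$, and consider the family
\begin{equation}
\cN^\theta(\rho)=\sum_{m=0}^3q_m\,\sigma_me^{-i\theta\sigma_3}\rho\,
e^{i\theta\sigma_3}\sigma_m
\end{equation}
at $\theta=0$. Here $\sigma_0=I$, the other $\sigma_m$ are the Pauli matrices,
and all $q_m>0$. Put $m':=3-m$, so that $\sigma_{m'}$ is proportional to
$\sigma_m\sigma_3$. Define
\begin{equation}
r_m:=q_m-q_{m'},\qquad \bar q_m:=sq_m+(1-s)q_{m'},\qquad
f_s:=\sum_m\frac{r_m^2}{\bar q_m}.
\end{equation}

\begin{proposition}\label{prop:pauli}
For this family,
\begin{equation}
I^{\mathrm{par}}_{\mu,1}(1)=\int f_s\,d\mu(s),\qquad
I^{\mathcal A}_{\mu,1}=\int\frac{f_s}{1-s(1-s)f_s}\,d\mu(s).
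\end{equation}
\end{proposition}

\begin{proof}
We have $V=\sum_m\sqrt{q_m}\,\sigma_m\otimes|m\rangle$ and
$(\partial\cN)(\rho)=-i\sum_mr_m\sigma_m\sigma_3\rho\,\sigma_m$. For real
$\alpha_m$ and $\beta_m$, consider
\begin{equation}
a=-i\sum_m\frac{\alpha_m}{\sqrt{q_m}}\,\sigma_m\sigma_3\otimes|m\rangle,\qquad
b=-i\sum_m\frac{\beta_m}{\sqrt{q_m}}\,\sigma_m\sigma_3\otimes|m\rangle.
\label{eq:ansatz}
\end{equation}
The first condition in \eqref{eq:feasible} reads $\alpha_m-\beta_{m'}=r_m$.
Given this, the second reads $\sum_m\alpha_m=0$. For $0<s<1$, completing the
square gives
\begin{equation}
\frac{a^\dag a}{s}+\frac{b^\dag b}{1-s}
=\Bigl[f_s+\sum_m\frac{\bar q_m(\alpha_m-\alpha_m^*)^2}{s(1-s)q_mq_{m'}}\Bigr]I,
\qquad \alpha_m^*:=\frac{sq_mr_m}{\bar q_m}.
\label{eq:square}
\end{equation}
Let $h_s:=\sum_mq_mq_{m'}/\bar q_m>0$. From $sr_m=\bar q_m-q_{m'}$ and
$(1-s)r_m=q_m-\bar q_m$, we get
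\begin{equation}
\sum_m\alpha_m^*=1-h_s=s(1-s)f_s.
\end{equation}
The minimum of the bracket in \eqref{eq:square}, subject to
$\sum_m\alpha_m=0$, is therefore
\begin{equation}
f_s+\frac{(1-h_s)^2}{s(1-s)h_s}=\frac{f_s}{1-s(1-s)f_s}.
\end{equation}
This bounds $g_s(1,\tau)$ from above for every $\tau$. At $s=0$ or $s=1$, the
choice $a=0$ or $b=0$ gives the value $f_s$, in agreement with this formula.

The bound is attained at $\tau=I/2$. To see this, expand an arbitrary feasible
pair in the operators $\sigma_l\otimes|m\rangle$. Its cost at $I/2$ is a
weighted sum of the squared moduli of the coefficients. The maps
$\sigma_l(\cdot)\sigma_m$ are linearly independent, so the real parts of the
coefficients that appear in \eqref{eq:ansatz} satisfy the same constraints as
above. Deleting everything else thus preserves feasibility and does not
increase the cost. Theorem~\ref{thm:optimal} now gives the second formula.

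For the first formula, take $\alpha_m=\alpha_m^*$. The first condition in
\eqref{eq:feasible} alone implies that
$j_s(\cN(\rho),(\partial\cN)(\rho))$ is at most the trace in \eqref{eq:gain}
with $\tau=\rho_A$. This is the estimate \eqref{eq:weak} with the projections
omitted. Hence $j_s\leq f_s$ for every input. By \eqref{eq:spec}, the
maximally entangled input gives equality for all $s$.
\end{proof}

The SLD case of this proposition was found in \cite{ZJ21}. The family includes
the generalized amplitude damping channel with loss $\gamma\in(0,1)$ and noise
$1/2$, for which $q_1=q_2=\gamma/4$ and $q_0-q_3=\sqrt{1-\gamma}$. In that
case,
\begin{equation}
I^{\mathcal A}_{\mu,1}
=\int\frac{8(1-\gamma)(2-\gamma)}{\gamma\,[\gamma+8s(1-s)(1-\gamma)]}\,d\mu(s).
\end{equation}
At $s=0$, the integrand is the RLD value computed in \cite{KW21}.

\begin{corollary}
The equality $I^{\mathcal A}_{\mu,1}=I^{\mathrm{par}}_{\mu,1}(1)$ holds for all
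one-parameter channel families if and only if $\mu$ is concentrated on
$\{0,1\}$, in which case $I_{\mu,1}$ is the RLD Fisher information.
\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{eq:KW} and $j_0=j_1$. Necessity follows from
Proposition~\ref{prop:pauli} with $q_0\neq q_3$.
\end{proof}

\section{Exact Heisenberg limits on sequential channel estimation}\label{sec:HL}

Throughout this section, $W\geq0$ is real.

\subsection{Fisher information of error-correcting codes}\label{sec:codes}

\begin{definition}[Codes]
A \emph{code} is an orthonormal list $c=(c_0,\dots,c_m)$ in $R\otimes A$, with
$0\leq m\leq p$, that spans a correctable subspace. Its signal matrix $Z$ has
entries $Z_{ak}:=2\langle c_a|H_k|c_0\rangle$, for $1\leq a\leq m$ and
$1\leq k\leq p$. Set
\begin{equation}
F^{\qu}(c):=\re(Z^\dag Z),\qquad F^{\cl}(c):=(\im Z)^T(\im Z),
\end{equation}
and, for $\star\in\{\qu,\cl\}$,
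\begin{equation}
Q^\star_W:=\max_c\Tr[WF^\star(c)].
\label{eq:Q}
\end{equation}
\end{definition}

Any $p+1$ vectors in $R\otimes A$ are supported on a subspace of $R$ of
dimension at most $(p+1)\dim A$. We may therefore fix $R$ to have this
dimension. The set of codes is then compact, and the maximum exists.

\begin{proposition}[Achievability]\label{prop:qec}
For each code $c$ and each $n$, there is a sequential strategy with $n$ calls
and a final measurement whose Fisher information matrix is $n^2F^{\cl}(c)$. If
$\kappa_\mu<\infty$, the output of this strategy satisfies
$I_{\mu,W}(\omega^\theta)\geq n^2\kappa_\mu\Tr[WF^{\qu}(c)]$.
\end{proposition}

\begin{proof}
Let $P$ project onto the span of $c$. Let $U$ be an isometric extension of the
recovery channel $\mathcal R$, with environment $E'$. On the code space, $UV$
is an isometric extension of the identity channel. Hence
$UVP=P\otimes|\eta\rangle_{E'E}$ for some unit vector $\eta$. For
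$\rho=P\rho P$, it follows that
\begin{equation}
\Tr_{E'E}[UV_k\rho V^\dag U^\dag]=(P\otimes\langle\eta|)UV_k\rho
=PV^\dag V_k\rho=-iPH_k\rho.
\end{equation}
Thus $\mathcal R((\partial_k\cN)(\rho))=-i[PH_kP,\rho]$.

Prepare $c_0$ and apply $\mathcal R$ after each call. At $\theta$, the
resulting state is $|c_0\rangle\!\langle c_0|$, and its $k$th derivative is
$-in[PH_kP,|c_0\rangle\!\langle c_0|]$. By \eqref{eq:spec}, its value of $j_s$
in a real direction $w$ is $n^2\Vert Zw\Vert^2/(4s(1-s))$. Data processing
under the last recovery gives the claim about $I_{\mu,W}$.

Next, choose an orthonormal basis $\{b_z\}_z$ of the real span of $c$ with
$\langle b_z|c_0\rangle\neq0$ for all $z$. Measuring in this basis gives
\begin{equation}
\pi(z)=\langle b_z|c_0\rangle^2,\qquad
\partial_k\pi(z)=2n\langle b_z|c_0\rangle\im\langle b_z|H_k|c_0\rangle.
\end{equation}
Therefore
$F_{jk}=4n^2\sum_z\im\langle b_z|H_j|c_0\rangle\im\langle b_z|H_k|c_0\rangle$.
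This sum is unchanged by the real orthogonal change of basis from $\{b_z\}$ to
$\{c_a\}$. The term $a=0$ vanishes, which leaves $n^2F^{\cl}(c)_{jk}$.
\end{proof}

\subsection{Error correction as a limit on all sequential strategies}
\label{sec:converse}

We first measure how far a list of vectors is from spanning a correctable
subspace. Choose finitely many vectors $e_y\in E$ such that the operators
$|e_y\rangle\!\langle e_y|$ sum to $I_E$ and span all operators on $E$. Such
vectors are obtained from any spanning family of rank-one positive operators
by conjugating with the inverse square root of its sum. The operators
$K_y:=\langle e_y|V$ then satisfy
\begin{equation}
\sum_yK_y^\dag K_y=I,\qquad\operatorname{span}\{K_y^\dag K_y\}_y=\cK.
\label{eq:IC}
\end{equation}

A \emph{frame} is a matrix $x$ with columns $x_0,\dots,x_p\in R\otimes A$ such
that every $\langle x_0|x_k\rangle$ is real. We define its signal, potential,
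and defect by
\begin{align}
\sig(x)&:=2\sum_{k=1}^p\im\langle x_k|H_k|x_0\rangle,\\
\Phi(x)&:=\Vert x^\dag x\Vert_2,\\
\Delta(x)&:=\sum_y\Phi(K_yx)-\Phi(x).
\end{align}
The triangle inequality and \eqref{eq:IC} show that $\Delta(x)\geq0$. Let
$G(x)$ be the Gram matrix of $x_1,\dots,x_p$, and define the two costs
\begin{equation}
\nu^{\qu}(x):=\Tr G(x),\qquad
\nu^{\cl}(x):=\min\{\Tr\Sigma:\Sigma\text{ real symmetric},\ \Sigma\geq G(x)\}.
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\star\in\{\qu,\cl\}$ and $\varepsilon>0$. There is a finite constant
$C_\varepsilon\geq0$, independent of $R$, such that every frame satisfies
\begin{equation}
\sig(x)\leq\tfrac12\sqrt{Q^\star_I}\left(\Vert x_0\Vert^2+\nu^\star(x)\right)
+\varepsilon\Vert x\Vert_2^2+C_\varepsilon\Delta(x).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\begin{theorem}[Heisenberg coefficient]\label{thm:HL}
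For every differentiable family of channels, every real $W\geq0$, and every
$\mu$ with $\kappa_\mu<\infty$,
\begin{equation}
\lim_{n\to\infty}\frac{I^{\cl}_W(n)}{n^2}=Q^{\cl}_W,\qquad
\lim_{n\to\infty}\frac{I^{\mathrm{seq}}_{\mu,W}(n)}{n^2}=\kappa_\mu Q^{\qu}_W.
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:qec} gives the lower bounds. By \eqref{eq:order}, it
suffices to prove the second upper bound for the SLD information. The
substitution $u\mapsto\theta+\sqrt Wu$ replaces $H_k$ by $H_{w^k}$ and $Z$ by
$Z\sqrt W$, so we may assume that $W=I$.

Fix a strategy with $n$ calls. By enlarging its memory, we may assume that its
initial state is pure and its intermediate channels are isometries
$U_t:R_tB\to R_{t+1}A$. This does not decrease either Fisher information. Set
$U_n:=I$ and $T_t:=U_tV$. Let $\psi_1$ be the initial vector, and let
$\psi_{t+1}:=T_t\psi_t$. The vector $\psi_t$ includes the environments
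$E_1,\dots,E_{t-1}$ of the earlier calls.

\textit{Step 1: Output observables.} In the case $\star=\qu$, let $\mathcal I$
be the trace of the SLD information matrix of the output. In the case
$\star=\cl$, fix a final measurement and let $\mathcal I:=\Tr F$. We may assume
that $\mathcal I>0$. Define Hermitian operators
\begin{equation}
X_k:=\mathcal I^{-1/2}L_k\quad(\star=\qu),\qquad
X_k:=\mathcal I^{-1/2}\sum_z\ell_k(z)\Lambda_z\quad(\star=\cl),
\end{equation}
where $L_k$ is a Hermitian solution of
$\partial_k\omega=(L_k\omega+\omega L_k)/2$. Such a solution exists because
the compression of $\partial_k\omega$ to $\ker\omega$ vanishes.

In the case $\star=\cl$, the Schwarz inequality for the unital completely
positive map $f\mapsto\sum_zf(z)\Lambda_z$ gives the matrix inequality
\begin{equation}
\bigl[\langle\chi|X_jX_k|\chi\rangle\bigr]_{jk}\leq
\Bigl[\mathcal I^{-1}\sum_z\ell_j(z)\ell_k(z)\langle\chi|\Lambda_z|\chi\rangle\Bigr]_{jk}
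\label{eq:schwarz}
\end{equation}
for every vector $\chi$, also in the presence of further systems. Thus, in
both cases,
\begin{equation}
\sum_k\Tr[X_k\partial_k\omega]=\sqrt{\mathcal I},\qquad
\sum_k\Vert X_k\psi_{n+1}\Vert^2\leq1.
\label{eq:normal}
\end{equation}

\textit{Step 2: Pulling the observables back.} Put $Y_{k,n+1}:=X_k$ and
$Y_{k,t}:=T_t^\dag Y_{k,t+1}T_t$. For $t\leq n$, this is a Hermitian operator
on $R_tA$. Let $x^{(t)}$ be the matrix with columns
$\psi_t,Y_{1,t}\psi_t,\dots,Y_{p,t}\psi_t$. Then
$x^{(t)}=T_t^\dag x^{(t+1)}$, so the columns of the residual
\begin{equation}
r^{(t)}:=x^{(t+1)}-T_tx^{(t)}
\end{equation}
are orthogonal to the range of $T_t$. By Pythagoras' theorem and
\eqref{eq:normal},
\begin{equation}
\Vert x^{(t)}\Vert_2^2\leq2,\qquad
\sum_{t=1}^n\Vert r^{(t)}\Vert_2^2\leq1,\qquad
\sum_{t=1}^n\Vert r^{(t)}\Vert_2\leq\sqrt n.
\label{eq:resid}
\end{equation}
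The product rule and \eqref{eq:Vk} give
\begin{equation}
\Tr[X_k\partial_k\omega]=\sum_{t=1}^n2\re\langle x^{(t+1)}_k|U_tV_k|\psi_t\rangle.
\end{equation}
Insert $x^{(t+1)}=T_tx^{(t)}+r^{(t)}$ and use $T_t^\dag U_tV_k=-iH_k$. With
$v^2:=\sum_k\Vert V_k\Vert_\infty^2$, we obtain
\begin{equation}
\sqrt{\mathcal I}\leq\sum_{t=1}^n\sig(x^{(t)})+2v\sqrt n.
\label{eq:signal}
\end{equation}

\textit{Step 3: Conditioning on the environment.} For a history
$h=(y_1,\dots,y_{t-1})$, put $e_h:=e_{y_1}\otimes\cdots\otimes e_{y_{t-1}}$ and
$x^h:=\langle e_h|x^{(t)}$. Since $x^h_k=Y_{k,t}x^h_0$ and $Y_{k,t}$ is
Hermitian, $x^h$ is a frame for $t\leq n$. Summing over histories of length
$|h|=t-1$ gives
\begin{equation}
\sum_h\sig(x^h)=\sig(x^{(t)}),\quad
\sum_h\Vert x^h_0\Vert^2=1,\quad
\sum_h\Vert x^h\Vert_2^2\leq2,\quad
\sum_h\nu^\star(x^h)\leq1.
\label{eq:sums}
\end{equation}
All of these follow from $\sum_h|e_h\rangle\!\langle e_h|=I$ and
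\eqref{eq:resid}, except for the last one when $\star=\cl$. In that case, let
$\chi_h:=\langle e_h|\psi_{n+1}$. The isometry $T_n\cdots T_t$ does not act on
$E_1,\dots,E_{t-1}$, and so
\begin{equation}
x^h_k=(T_n\cdots T_t)^\dag X_k\chi_h.
\end{equation}
Hence $G(x^h)$ is bounded above by the right-hand side of \eqref{eq:schwarz}
with $\chi=\chi_h$. These upper bounds are real symmetric matrices whose
traces sum to one. This proves \eqref{eq:sums}.

\textit{Step 4: Bounding the total defect.} Let
$\Phi_t:=\sum_{|h|=t-1}\Phi(x^h)$. Since $\Phi(x)\leq\Vert x\Vert_2^2$, we have
$0\leq\Phi_t\leq2$. Extending a history by one symbol gives
\begin{equation}
x^{hy}=U_tK_yx^h+r^{hy},\qquad r^{hy}:=\langle e_{hy}|r^{(t)}.
\end{equation}
The potential is unchanged by isometries, and it satisfies
\begin{equation}
|\Phi(x)-\Phi(x')|\leq(\Vert x\Vert_2+\Vert x'\Vert_2)\Vert x-x'\Vert_2.
\end{equation}
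Using this and the Cauchy--Schwarz inequality, we get
\begin{align}
\sum_{|h|=t-1}\Delta(x^h)
&\leq\Phi_{t+1}-\Phi_t
+\sum_{h,y}\left(\Vert x^{hy}\Vert_2+\Vert K_yx^h\Vert_2\right)\Vert r^{hy}\Vert_2\\
&\leq\Phi_{t+1}-\Phi_t+2\sqrt2\,\Vert r^{(t)}\Vert_2.
\end{align}
The potentials telescope, and \eqref{eq:resid} yields
\begin{equation}
\sum_{t=1}^n\sum_{|h|=t-1}\Delta(x^h)\leq2+2\sqrt{2n}.
\label{eq:defect}
\end{equation}

\textit{Step 5: Combining the estimates.} Apply Lemma~\ref{lem:stable} to each
$x^h$. Equations \eqref{eq:signal}, \eqref{eq:sums}, and \eqref{eq:defect} give
\begin{equation}
\sqrt{\mathcal I}\leq n\left(\sqrt{Q^\star_I}+2\varepsilon\right)
+C_\varepsilon\left(2+2\sqrt{2n}\right)+2v\sqrt n.
\end{equation}
The right-hand side does not depend on the strategy or the measurement. Divide
by $n$, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\subsection{Mean-squared error and growth laws}\label{sec:consequences}

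The next lemma is the code construction of \cite{ZZPJ18}.

\begin{lemma}\label{lem:nonzero}
Let $w\in\mathbb R^p$. If $H_w\in\cK$, then $Zw=0$ for every code. Otherwise,
some code satisfies $w^TF^{\qu}(c)w\geq w^TF^{\cl}(c)w>0$.
\end{lemma}

\begin{proof}
The first claim follows from the definition of a correctable subspace. For the
second, let $H_\perp\neq0$ be the component of $H_w$ orthogonal to $\cK$. It is
Hermitian and traceless, so $H_\perp=\lambda(\rho_+-\rho_-)$ for some states
$\rho_\pm$ and some $\lambda>0$. These two states have the same expectation on
every element of $\cK$. Purify them by vectors $u_\pm$ with orthogonal supports
on $R$. Then $c_0:=(u_++u_-)/\sqrt2$ and $c_1:=-i(u_+-u_-)/\sqrt2$ form a code,
and $Zw=i\Vert H_\perp\Vert_2^2/\lambda$.
\end{proof}

\begin{conclusion}\label{conc:mse}
Let $\mathcal F$ be the convex hull of the matrices $F^{\cl}(c)$. For every
real $W>0$, the optimal error of locally unbiased sequential estimation
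satisfies
\begin{equation}
\lim_{n\to\infty}n^2\,\mathrm{MSE}_W(n)=\min_{F\in\mathcal F}\Tr[WF^{-1}].
\end{equation}
The limit is finite exactly when $H_w\notin\cK$ for all nonzero
$w\in\mathbb R^p$. In that case it is attained by drawing one code at random
from a finite list and correcting errors after each call.
\end{conclusion}

\begin{proof}
A strategy can draw a code at random, store the choice, and include it in the
final outcome. The Fisher information matrices are then averaged. By
Proposition~\ref{prop:qec}, the matrix $n^2F$ is attainable for every
$F\in\mathcal F$, which gives the upper bound.

Conversely, let $F_n$ be any matrices attainable with $n$ calls. By
Theorem~\ref{thm:HL}, the sequence $F_n/n^2$ is bounded, and each of its limit
points $F_*$ satisfies
\begin{equation}
\Tr[W'F_*]\leq\max_{F\in\mathcal F}\Tr[W'F]\qquad\text{for all real }W'\geq0.
\end{equation}
The real symmetric matrices that lie below some element of the compact convex
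set $\mathcal F$ form a closed convex set. A linear functional that is bounded
above on this set is given by some $W'\geq0$. By separation, $F_*\leq F$ for
some $F\in\mathcal F$. The lower bound follows, since $\Tr[WF^{-1}]$ is
decreasing and lower semicontinuous in $F\geq0$.

Finally, $\mathcal F$ contains an invertible matrix exactly when the kernels of
the matrices $F^{\cl}(c)$ intersect trivially. Lemma~\ref{lem:nonzero} turns
this into the stated condition.
\end{proof}

The finiteness condition is the channel version of the one in \cite{GZJD20}.
The new statement is the value of the limit over all sequential strategies.
For $p=1$ that value is known from \cite{ZJ21,KGAD23}.

\begin{corollary}[Growth laws]
Let $W\geq0$ be real.
\begin{enumerate}
\item Suppose that $\kappa_\mu<\infty$. If $H_{w^k}\in\cK$ for all $k$, then
$J_{\mu,W}<\infty$ and $I^{\mathrm{seq}}_{\mu,W}(n)=nJ_{\mu,W}+o(n)$.
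Otherwise, $Q^{\qu}_W>0$ and
$I^{\mathrm{seq}}_{\mu,W}(n)=n^2\kappa_\mu Q^{\qu}_W+o(n^2)$.
\item Suppose that $\kappa_\mu=\infty$. If $(I-\Pi)\partial_{w^k}\Gamma=0$ for
all $k$, then $J_{\mu,W}<\infty$ and
$I^{\mathrm{seq}}_{\mu,W}(n)=nJ_{\mu,W}+o(n)$. Otherwise,
$I^{\mathrm{seq}}_{\mu,W}(n)=+\infty$ for every $n\geq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $w$ is real and $H_w\in\cK$, write $H_w=V^\dag GV$ with $G$ Hermitian on
$E$. Then $a=b=V_w+iGV$ is feasible, so
$g_s(w,\tau)\leq\Vert a\Vert_\infty^2/(s(1-s))$. Part~1 now follows from
Theorems~\ref{thm:optimal} and \ref{thm:HL} and Lemma~\ref{lem:nonzero}.

Under the support condition in Part~2, the RLD constant is finite by
Remark~\ref{rem:known}. It bounds $J_{\mu,W}$ by \eqref{eq:order} and
Theorem~\ref{thm:optimal}. If the condition fails, use a maximally entangled
input for one call. Some derivative of the output then has a nonzero entry
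between the support and the kernel. By \eqref{eq:spec}, $j_s$ is at least a
positive multiple of $1/(s(1-s))$, whose integral is infinite.
\end{proof}

\subsection{Examples: Comparison with earlier bounds and protocols}
\label{sec:examples}

In both examples, the channel is the unitary $\exp(-i\sum_k\theta_kH_k)$
followed by parameter-independent noise. We work at $\theta=0$, with
$V_k=-iVH_k$ and $W=I$.

\subsubsection{Gap from the earlier upper bounds}

Let $A=(\mathbb C^4)^{\otimes l}$, of dimension $d=4^l$, with basis indexed by
$\xi\in\{1,2,3,4\}^l$. A line $L$ is a set of four indices that differ only in
one given coordinate. Let $\Pi_L$ project onto the corresponding basis
vectors. The noise has Kraus operators $l^{-1/2}|L\rangle\otimes\Pi_L$, so that
$\cK=\operatorname{span}\{\Pi_L\}_L$. Let $H_1,\dots,H_p$ be a
Hilbert--Schmidt orthonormal basis of the real diagonal matrices orthogonal to
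$\cK$. Then $p=3^l$, and all parameters admit Heisenberg scaling. We claim that
\begin{equation}
0<Q^{\qu}_I\leq8\cdot2^{-l}.
\label{eq:small}
\end{equation}

Positivity follows from Lemma~\ref{lem:nonzero}. For the upper bound, take a
code with projection $P$, and let $M_\xi:=P|\xi\rangle\!\langle\xi|P$, regarded
as an operator on the code space. The operator
$\bigotimes_i(2|\xi_i\rangle\!\langle\xi_i|-I)$ has norm one, and it differs
from $2^l|\xi\rangle\!\langle\xi|$ by an element of $\cK$. Hence the spectrum of
$M_\xi$ lies in an interval $[m_\xi,m_\xi+2^{1-l}]$ with $m_\xi\geq0$. In the
state $c_0$, it follows that
\begin{equation}
\Var(M_\xi)\leq\langle(M_\xi-m_\xi)^2\rangle\leq2^{1-l}\langle M_\xi\rangle.
\end{equation}
The map $H\mapsto\Var(PHP)$ is a nonnegative quadratic form on the real
diagonal matrices, and $\sum_\xi M_\xi=P$. Therefore
\begin{equation}
\Tr F^{\qu}(c)=4\sum_k\Var(PH_kP)\leq4\sum_\xi\Var(M_\xi)\leq8\cdot2^{-l}.
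\end{equation}

Now consider the earlier bounds. In a unit direction $w$, the exact
one-parameter coefficient of \cite{ZJ21,KGAD23} is
\begin{equation}
4\min_{S=S^\dag\in\cK}\Vert H_w-S\Vert_\infty^2\geq\frac4d.
\end{equation}
The matrix $4I/d$ is thus consistent with all of these directional bounds at
once. They cannot bound the trace by less than $4p/d=4(3/4)^l$, which exceeds
$Q^{\qu}_I$ by a factor of at least $\frac12(3/2)^l$.

The multiparameter bound \cite[Theorem~2]{AD22} has the same limitation. It is
a minimum over operators $\beta_k=H_k-S_k$ (up to a phase) and
$\alpha_k\geq\beta_k^2$, with $S_k\in\cK$ Hermitian. For each choice, its
coefficient of $n(n-1)$ is at least
\begin{equation}
8\sqrt p\,\max_k\Vert\beta_k\Vert_\infty\Bigl\Vert\sum_k\alpha_k\Bigr\Vert_\infty^{1/2}
\geq8\Bigl\Vert\sum_k\beta_k^2\Bigr\Vert_\infty\geq\frac{8p}{d}.
\end{equation}

\subsubsection{Gap from a single code}

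Let $A=\mathbb C^p\otimes\mathbb C^2$ and
$H_k=|k\rangle\!\langle k|\otimes\sigma_3$, and let the noise completely
dephase the first factor. Then $\cK$ is spanned by the projections
$\Pi_k:=|k\rangle\!\langle k|\otimes I$. Every code has
$P\Pi_kP=\lambda_kP$ for some probability vector $\lambda$. Since
$-\Pi_k\leq H_k\leq\Pi_k$, we get $F^{\cl}(c)_{kk}\leq4\lambda_k^2$. Thus
\begin{equation}
\Tr[F^{\cl}(c)^{-1}]\geq\sum_k\frac1{4\lambda_k^2}\geq\frac{p^3}{4}.
\end{equation}
On the other hand, the code $(|k,+\rangle,-i|k,-\rangle)$ gives
$F^{\cl}=4|k\rangle\!\langle k|$. A uniformly random choice of $k$ gives
$4I/p$. Every $F\in\mathcal F$ has trace at most $4$, so the limit in
Conclusion~\ref{conc:mse} is exactly $p^2/4$. The convex hull in that
statement therefore cannot be omitted.

\section{Conclusion}

We have shown that the RLD chain rule is one case of an optimal chain rule that
holds for every monotone Fisher information. In general, the right constant is
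the regularized Fisher information of the channel, and
Definition~\ref{def:gain} computes it from one copy. For real weights, we have
also determined the leading growth of each of these informations under
sequential strategies. When all parameters admit Heisenberg scaling, a random
choice among exact error-correcting codes achieves the smallest asymptotic
error of locally unbiased estimation.

Some questions remain. The maximization in \eqref{eq:Q} has a size that is
independent of $n$, but its constraints are not convex, and we have not
determined its computational complexity. Lemma~\ref{lem:stable} rests on
compactness, so our proof gives no explicit rate of convergence in
Theorem~\ref{thm:HL}. Finally, the bound \eqref{eq:defect} uses the order of the
calls. We do not know whether indefinite causal order can improve the
coefficient for several parameters, although it cannot do so for one
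\cite{WLP26}.

\appendix

\section{Technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Put $\Pi_V^\perp:=I-VV^\dag$, and let $\psi$ be a vector that purifies $\rho$.
Then $\Tr[\rho\,\mathcal E(X)]=\Vert\Pi_V^\perp XV\psi\Vert^2$. A feasible pair
satisfies $\Pi_V^\perp a=a$ and $\Pi_V^\perp b=b$. Hence
\begin{equation}
\Tr[X^\dag(\partial_w\cN)(\rho)]
=\langle\Pi_V^\perp XV\psi|a\psi\rangle
+\langle b\psi|\Pi_V^\perp X^\dag V\psi\rangle.
\label{eq:pairing}
\end{equation}
The inequality of arithmetic and geometric means gives
\begin{multline}
2\re\Tr[X^\dag(\partial_w\cN)(\rho)]
\leq s\Vert\Pi_V^\perp XV\psi\Vert^2+\frac{\Vert a\psi\Vert^2}{s}\\
+(1-s)\Vert\Pi_V^\perp X^\dag V\psi\Vert^2+\frac{\Vert b\psi\Vert^2}{1-s}.
\label{eq:weak}
\end{multline}
At an endpoint, the term with a vanishing denominator is absent. This proves
the inequality.

Now let $\rho=|\psi\rangle\!\langle\psi|$, with $R\cong A$ and $\rho_A>0$. We
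may assume that $\Omega_*:=\sup_X\Omega_{s,w}(\rho,X)$ is finite. Consider the
real-linear maps
\begin{equation}
\zeta(X):=\re\Tr[X^\dag(\partial_w\cN)(\rho)],\qquad
\mathcal T(X):=\left(\sqrt s\,\Pi_V^\perp XV\psi,\
\sqrt{1-s}\,\Pi_V^\perp X^\dag V\psi\right).
\end{equation}
We have $2\zeta(X)-\Vert\mathcal T(X)\Vert^2\leq\Omega_*$ for all $X$.
Rescaling $X$ shows that
$\zeta(X)^2\leq\Omega_*\Vert\mathcal T(X)\Vert^2$. By the Riesz representation
theorem, there is a pair $(u,u')$ in the range of $\mathcal T$ such that
\begin{equation}
\zeta(X)=\re\langle\mathcal T(X)|(u,u')\rangle,\qquad
\Vert u\Vert^2+\Vert u'\Vert^2\leq\Omega_*.
\end{equation}
Since $\psi$ has full Schmidt rank, there are unique operators $a,b:A\to BE$
with $a\psi=\sqrt s\,u$ and $b\psi=\sqrt{1-s}\,u'$. They satisfy
$V^\dag a=V^\dag b=0$. They also satisfy $a=0$ if $s=0$, and $b=0$ if $s=1$.

The two sides of \eqref{eq:pairing} now have equal real parts for every $X$.
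It follows that
$(\partial_w\cN)(\rho)=\Tr_E[a\rho V^\dag+V\rho b^\dag]$. A linear map on $A$ is
determined by its action on a pure state of full Schmidt rank, so $(a,b)$ is
feasible. Its cost in \eqref{eq:gain} is at most
$\Vert u\Vert^2+\Vert u'\Vert^2\leq\Omega_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We first show that every frame with $\Delta(x)=0$ satisfies
\begin{equation}
\sig(x)\leq\Vert x_0\Vert\sqrt{Q^\star_I\,\nu^\star(x)}.
\label{eq:exact}
\end{equation}
This is trivial if $x_0=0$, so we may rescale to have $\Vert x_0\Vert=1$. The
condition $\Delta(x)=0$ is the equality case of the triangle inequality for the
Hilbert--Schmidt norm. It forces each $x^\dag K_y^\dag K_yx$ to be a multiple
of $x^\dag x$. By \eqref{eq:IC}, the range of $x$ is correctable.

For $k\geq1$, replace $x_k$ by $x_k-\langle x_0|x_k\rangle x_0$. The
coefficients are real, so the signal is unchanged. The range is also unchanged,
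and $G(x)$ does not increase. We may therefore assume that $x_k\perp x_0$.

For $\star=\qu$, extend $c_0:=x_0$ to an orthonormal basis $c$ of the range of
$x$. This is a code, and the Cauchy--Schwarz inequality gives
\begin{equation}
\sig(x)=\im\sum_{a,k\geq1}\langle x_k|c_a\rangle Z_{ak}
\leq\sqrt{\nu^{\qu}(x)}\,\Vert Z\Vert_2\leq\sqrt{Q^{\qu}_I\,\nu^{\qu}(x)}.
\end{equation}

For $\star=\cl$, let $\Sigma\geq G(x)$ attain $\nu^{\cl}(x)$. Choose vectors
$z_1,\dots,z_p\in\mathbb C^{p+1}$, orthogonal to $|0\rangle$, with Gram matrix
$\Sigma-G(x)$. Adjoin $\mathbb C^{p+1}$ to the reference system, and set
\begin{equation}
x_0':=x_0\otimes|0\rangle,\qquad x_k':=x_k\otimes|0\rangle+x_0\otimes z_k.
\end{equation}
These vectors lie in the correctable subspace
$\operatorname{ran}(x)\otimes\mathbb C^{p+1}$, and $\sig(x')=\sig(x)$. The
vectors $x_1',\dots,x_p'$ are orthogonal to $x_0'$, and their Gram matrix
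$\Sigma$ is real. The Gram--Schmidt process therefore gives a code $c$ with
$c_0=x_0'$ and $x_k'=\sum_{a\geq1}O_{ak}c_a$, where $O$ is real and
$O^TO=\Sigma$. Hence
\begin{equation}
\sig(x)=\Tr[O^T\im Z]\leq\sqrt{\Tr\Sigma}\,\Vert\im Z\Vert_2
\leq\sqrt{Q^{\cl}_I\,\nu^{\cl}(x)}.
\end{equation}
This proves \eqref{eq:exact}.

Now define
\begin{equation}
\varphi(x):=\sig(x)-\tfrac12\sqrt{Q^\star_I}\left(\Vert x_0\Vert^2+\nu^\star(x)\right).
\end{equation}
By \eqref{eq:exact}, $\varphi(x)\leq0$ whenever $\Delta(x)=0$. The functions
$\varphi$ and $\Delta$ are homogeneous of degree two under positive scaling,
and they are invariant under isometries on $R$. They are also continuous; for
$\nu^{\cl}$, this follows from
$|\nu^{\cl}(x)-\nu^{\cl}(x')|\leq p\Vert G(x)-G(x')\Vert_\infty$.

It thus suffices to consider the compact set of frames with
$\Vert x\Vert_2=1$ and $\dim R=(p+1)\dim A$. On its compact subset where
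$\varphi\geq\varepsilon$, the defect is strictly positive. Let $C_\varepsilon$
be the maximum of $\varphi/\Delta$ on this subset, or zero if the subset is
empty. Then
$\varphi(x)\leq\varepsilon\Vert x\Vert_2^2+C_\varepsilon\Delta(x)$ for every
frame.
\end{proof}

\end{document}
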